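# Square-root regret in linear bandits needs nearly quadratic memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic generalised linear bandits in $d$ dimensions with changing arm sets, when the learner may carry only a limited number of bits from one round to the next. Standard algorithms store a $d\times d$ matrix and incur regret of order $\sqrt n$ over $n$ rounds. We prove that any learner with $d^{2-\delta}$ bits incurs regret $\Omega(n^{3/4})$ at every polynomial horizon, even with two arms per round, all fixed in advance. Stochastic gradient descent with perturbed action scores attains this rate with $\tilde O(d)$ bits. Memory between linear and quadratic thus improves the minimax regret by at most a constant factor. A lower bound of $n^{3/4-\delta}$ persists until the memory is within a polylogarithmic factor of $d^2$. The same argument shows that, among methods with subquadratic memory, the perceptron's mistake bound is optimal, as are the rates of gradient descent for online regression and convex feasibility.

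## 1 INTRODUCTION

To explore efficiently, a learner must keep track of what it does not yet know. In a $d$-dimensional linear or generalised linear bandit, this record is usually much larger than the model itself. Optimistic algorithms and Thompson sampling maintain a $d\times d$ design matrix (Abbasi-Yadkori et al., 2011; Agrawal and Goyal, 2013), as do their streaming versions for generalised linear models (Jun et al., 2017; Faury et al., 2022). The guarantee of Janz et al. (2024a) for ensemble sampling uses order $d\log n$ parameter vectors, which is again quadratic storage.

Perturbation methods appear to offer a way out. Perturbed history exploration (Kveton et al., 2020) and exploration via linear loss perturbations (Janz et al., 2024b) need only a routine that minimises a loss, and this makes them attractive for models too large for second-order methods. Implemented directly, however, they store the whole history. Janz et al. (2024b) leave open how computation, memory and performance trade off. Later work has sharpened the statistical guarantees for randomised exploration (Perneczky et al., 2026) and attained minimax regret with one linear optimisation per round (Gopalan, 2026). We address memory, and ask whether any form of exploration can attain $\mathrm{poly}(d)\sqrt n$ regret with substantially fewer than $d^2$ bits.

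Two kinds of partial answer are known. First, extra structure can reduce the storage. Sketching succeeds when the arms are close to a low-dimensional subspace (Kuzborskij et al., 2019), and stochastic gradient methods succeed for independent and sufficiently diverse arm sets (Ding et al., 2021). Second, without such structure, a single parameter vector suffices for regret of order $n^{3/4}$ (Abe and Long, 1999; Foster and Rakhlin, 2020). That rate is optimal when $d\ge\sqrt n$. To our knowledge, no earlier result rules out $\mathrm{poly}(d)\sqrt n$ regret with, say, $d^{3/2}$ bits.

We show that a learner with subquadratic memory does no better in $d$ dimensions than it would in infinitely many. Our contributions are as follows:

- We prove a regret lower bound of order $n^{3/4}$ for all randomised learners with $d^{2-\delta}$ bits and all polynomial horizons. This matches the upper bound up to a constant factor.
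- We locate the memory needed for $\sqrt n$ regret at $d^2$, up to polylogarithmic factors.
- In the same regime as the first result, we obtain lower bounds of order $1/\epsilon^2$ on mistakes at margin $\epsilon$, of order $\sqrt n$ on regret in online linear regression, and of order $1/\epsilon^2$ on queries for convex feasibility. The last improves on the bounds of Blanchard (2024).
- We derive these results from an information inequality that limits how much can be learned through a slowly drifting Gaussian matrix that cannot be stored.

## 2 PROBLEM SETTING

We now define the bandit problem, the memory constraint, and a prediction problem to which all our lower bounds reduce.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $B_2^d$ for the unit ball, $e_i$ for the standard basis vectors and $I_m$ for the identity matrix. Logarithms are natural, and $\log^+x=\max\{\log x,0\}$. A vector or matrix is *standard Gaussian* if its entries are independent $\mathcal N(0,1)$ variables. We write $I(X;Y)$ for mutual information and $X_{<j}$ for $(X_1,\dots,X_{j-1})$. Random elements take values in standard Borel spaces, and all maps are measurable.

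**Bandits & regret.** Let $Q$ be a distribution on $\mathbb R$ with cumulant generating function $\psi$. It generates the natural exponential family $Q_u(dy)=e^{uy-\psi(u)}Q(dy)$, in which $Q_u$ has mean $\mu(u)=\dot\psi(u)$ and variance $\dot\mu(u)$.

**Assumption 1.** The function $\psi$ is finite in a neighbourhood of $[-1,1]$, and $1/\kappa\le\dot\mu\le L$ on $[-1,1]$ for known constants $\kappa,L\ge1$.

An *instance* consists of a parameter $\theta_\star\in B_2^d$ and pairs of arms $\mathcal X_1,\dots,\mathcal X_n\subset B_2^d$, all fixed before the interaction. In round $t$, the learner sees $\mathcal X_t$, selects $X_t\in\mathcal X_t$ and receives a reward $Y_t\sim Q_{X_t^\top\theta_\star}$. Its regret is
$$R(n)=\sum_{t=1}^n\Big(\max_{x\in\mathcal X_t}\mu(x^\top\theta_\star)-\mu(X_t^\top\theta_\star)\Big).$$

**Example 1.** Linear bandits with unit-variance Gaussian rewards satisfy Assumption 1 with $\kappa=L=1$. Logistic bandits satisfy it with $\kappa=6$ and $L=1$.

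**Learners with bounded memory.** An *$M$-bit learner* has a state $S_t\in\{0,1\}^M$, with $S_0$ fixed, and a random seed $\omega$ that is independent of the environment. It acts by
$$X_t=f_t(\omega,S_{t-1},\mathcal X_t),\qquad S_t=g_t(\omega,S_{t-1},\mathcal X_t,Y_t),$$
for arbitrary maps $f_t$ and $g_t$. The seed may be infinite and may be reread at no cost. The round number and all computation within a round are also free. We write $R^\star(d,n,M)$ for the infimum over $M$-bit learners of the supremum over instances of $\mathbb E R(n)$.

**Sign prediction.** A sequence $(x_i,y_i)_{i=1}^J$ in $B_2^d\times\{-1,1\}$ has *exact margin $\epsilon$* if some $\theta_\star\in B_2^d$ satisfies $x_i^\top\theta_\star=\epsilon y_i$ for every $i$. An *$M$-bit predictor* sees $x_i$, guesses $y_i$, is told $y_i$ and updates its $M$-bit state. It has the same free resources as a learner.

## 3 THE DRIFTING TREE

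Our hard sequences come from Algorithm 1, which traverses a tree of depth $p$ in which every internal node has $N$ children. It uses the parameters
$$\ell=4\Big\lfloor\frac d{400p}\Big\rfloor,\quad \beta=\frac{\ell}{4pN},\quad s^2=\frac1{2pd},\quad \tau^2=\frac{s^2\beta}{d},\quad \alpha=\frac{(e^{-100}\tau\sqrt\ell)^p}{10},\tag{1}$$
and the dimensions $d_h=d-1-h\ell$ for $0\le h\le p$. We make no attempt to optimise constants.

> **Algorithm 1** (the drifting tree). Draw $\theta\sim\mathcal N(0,I_{d-1})$ and call Visit$(0,I_{d-1})$.
>
> Visit$(h,\Lambda)$, for $h<p$:
> 1. Draw independent standard Gaussian matrices $G_0,\dots,G_N\in\mathbb R^{d_{h+1}\times\ell}$.
> 2. Set $B_t=sG_0+\tau(G_1+\dots+G_t)$ for $0\le t\le N$.
> 3. For $t=1,\dots,N$ in turn, call Visit$(h+1,\,[I_{d_{h+1}}\ \ B_t]\,\Lambda)$.
>
> Visit$(p,\Lambda)$: for $i=1,\dots,d_p$ in turn, draw an independent uniform sign $y$ and emit $(x,y)$, where
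> $$x=\frac1{200}\Big(\Lambda^\top e_i,\ \frac{\alpha y-(\Lambda\theta)_i}{2\sqrt d}\Big)\in\mathbb R^d .$$

The algorithm emits $J=d_pN^p$ examples. With $\theta_\star=(\theta,2\sqrt d)/(3\sqrt d)$, each of them satisfies
$$x^\top\theta_\star=\epsilon_0y,\qquad\text{where}\quad\epsilon_0=\frac{\alpha}{600\sqrt d}.\tag{2}$$
We call $\vartheta=\Lambda\theta$ the *parameter* of a node. To guess a label at a leaf, the predictor must decide on which side of a given threshold a coordinate of $\vartheta$ lies.

### 3.1 Why does drift defeat a small memory?

This subsection gives intuition only. Write the parameter of a node as $(u,v)$ with $v\in\mathbb R^\ell$. Its $t$-th child has parameter $z_t=u+B_tv$. Suppose that, while visiting this child, the predictor learns $z_t$ and $B_t$ exactly. Since
$$z_t-z_{t-1}=(B_t-B_{t-1})v,$$
a predictor that can store $B_{t-1}$ solves for $v$ after two children and then makes no further mistakes.

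A predictor with a small memory can keep $z_{t-1}$ but very little of $B_{t-1}$. The matrix $B_t$ is of little help, because the increment $\tau G_t$ is hidden by the much larger term $sG_0$. The predictor therefore sees $G_tv$ without knowing $G_t$, and this reveals little about $v$ beyond its length. Every child then presents a new uncertain vector, on a scale roughly $N^{-1/2}$ times that of its parent.

After $p$ levels there are about $dN^p$ uncertain coordinates, each on a scale of about $(dN^p)^{-1/2}$ relative to $\|\theta\|$. This imitates an orthonormal sequence in $dN^p$ dimensions.

### 3.2 Relation to earlier memory lower bounds

Raz (2016) proved a quadratic memory lower bound for learning parities. Over the reals, Sharan et al. (2019) show that regression to accuracy $\epsilon$ with subquadratic memory needs $\Omega(d\log\log(1/\epsilon))$ Gaussian samples. Dagan et al. (2019) show that quadratic memory is needed to output a good linear predictor after one pass over a data set. These results do not address the exponent of the horizon in the regret.

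A question of Woodworth and Srebro (2019) led to tradeoffs between memory and queries in convex optimisation (Marsden et al., 2022; Blanchard et al., 2023; Chen and Peng, 2023). The closest result to ours is that of Blanchard (2024), on finding a point in a convex set that contains a ball of radius $\epsilon$. For algorithms with $d^{1+\delta}$ bits, his query lower bounds are, up to powers of $d$ and $o(1)$ terms in the exponent,
$$\epsilon^{-2(1-\delta)/(1+1.01\delta)}\quad\text{(deterministic)}\qquad\text{and}\qquad\epsilon^{-2(1-4\delta)}\quad\text{(randomised)}.$$
Both exponents decay as the memory grows, and the second vanishes at $d^{5/4}$ bits. We obtain the exponent $2$ for randomised algorithms and every $\delta<1$.

The idea of nesting phases, so that each level multiplies the cost of the level below, comes from Blanchard's work. Our levels are built and analysed differently. The analysis uses conditionally independent posterior samples together with the chain rule, a device familiar from pinning arguments (Montanari, 2008).

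## 4 RESULTS FOR GENERALISED LINEAR BANDITS

We first state the lower bound for sign prediction, then its consequences, and finally the inequality on which it rests. Throughout, $d\ge2$, and
$$A_p=(Cp^4)^p$$
for an absolute constant $C$ specified in Appendix C.

### 4.1 The mistake bound

**Theorem 1.** *Let $\epsilon\in(0,1]$, and let $p$ and $M$ be positive integers with*
$$d\le M\le\frac{d^2\epsilon^{4/p}}{\log d}.\tag{3}$$
*There exist an integer $J\in[\epsilon^{-2}/A_p,\ \epsilon^{-2}]$ and a distribution over sequences of length $J$ with exact margin $\epsilon$ on which every $M$-bit predictor makes at least $J/3$ mistakes in expectation.*

The perceptron stores one vector and makes at most $\epsilon^{-2}$ mistakes (Novikoff, 1962). When $M\le d^{2-\delta}$ and $1/\epsilon$ is polynomial in $d$, we may take $p$ constant, and the two bounds agree up to a constant factor.

### 4.2 Regret guarantees

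**Theorem 2.** *Let Assumption 1 hold, and let $n$, $p$ and $M$ be positive integers with*
$$d\le M\le\frac{d^2}{n^{1/p}\log d}.\tag{4}$$
*Then*
$$R^\star(d,n,M)\ge\frac{n^{3/4}}{27\kappa LA_p}.$$

The matching upper bound is essentially that of Abe and Long (1999) and Foster and Rakhlin (2020). We prove it in Appendix E in order to account for finite precision.

**Proposition 1.** *Under Assumption 1, if $M\ge d\lceil\log_2(2nd+1)\rceil$, then $R^\star(d,n,M)\le7L\sqrt{\kappa L}\,n^{3/4}$.*

**Corollary 1.** *Let Assumption 1 hold and fix $\delta\in(0,1)$.*

*(i) Fix $c\ge1$. For all sufficiently large $d$, all $n\le d^c$ and all $M$ between $d\lceil\log_2(2nd+1)\rceil$ and $d^{2-\delta}$,*
$$R^\star(d,n,M)=\Theta(n^{3/4}),$$
*with constants that depend only on $\delta$, $c$, $\kappa$ and $L$.*

*(ii) For all $n\ge n_0(\delta)$, if $d\le M\le d^2/\big((\log n)^{5/\delta}\log d\big)$, then*
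$$R^\star(d,n,M)\ge \frac{n^{3/4-\delta}}{\kappa L}.$$

*Proof.* For (i), combine Proposition 1 with Theorem 2 at $p=\lceil2c/\delta\rceil$, for which $n^{1/p}\le d^{\delta/2}$. For (ii), take $p=\lceil\delta\log n/(5\log\log n)\rceil$. Then $n^{1/p}\le(\log n)^{5/\delta}$ and $\log(27A_p)\le(4\delta/5+o(1))\log n$. ∎

By comparison, $O(d^2)$ stored numbers suffice for regret $\tilde O(d\sqrt n)$ in linear and logistic bandits (Abbasi-Yadkori et al., 2011; Jun et al., 2017).

**Remark 1.** Our lower bound needs the arm sets to change, and does not cover the fixed arm set considered by Janz et al. (2024b). Some such condition is necessary. In a linear bandit with a fixed, known arm set, phased elimination (Lattimore and Szepesvári, 2020, Chapter 22) can recompute its active set and design from $O(\log n)$ stored parameter estimates.

### 4.3 Regression and feasibility

In *online linear regression*, a learner sees $x_t\in B_2^d$, predicts $\hat y_t$ and then observes $Y_t\in[-1,1]$. Its regret is
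$$\sum_{t=1}^n(\hat y_t-Y_t)^2-\min_{\theta\in B_2^d}\sum_{t=1}^n(x_t^\top\theta-Y_t)^2 .$$

In the *feasibility problem*, an algorithm queries points until one lies in an unknown convex set $K\subset B_2^d$. For a query $w\notin K$, an oracle returns a vector $g$ with $g^\top w<g^\top w'$ for all $w'\in K$. The oracle's answers may depend on earlier queries. Each query is a function of the algorithm's seed and its $M$-bit state, which includes any query counter.

**Theorem 3.** *(i) If $n\ge4$ and (4) holds, every $M$-bit learner for online linear regression has worst-case expected regret at least $\sqrt n/(108A_p)$.*

*(ii) Let $\epsilon\in(0,1]$ and let (3) hold. Suppose that an $M$-bit algorithm solves the feasibility problem within $q$ queries with probability at least $5/6$, for every oracle and every $K$ that contains a ball of radius $\epsilon/4$. Then $q\ge\epsilon^{-2}/(6A_p)$.*

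Part (i) shows that the logarithmic regret of the online Newton step (Hazan et al., 2007) cannot be retained with substantially less memory, even at the price of an arbitrary polynomial factor in $d$.

### 4.4 An information inequality for drifting matrices

The following lemma makes the intuition of Section 3.1 precise. In it, $T$ stands for everything the predictor retains about $B$.

**Lemma 1 (Forgetting).** *Let $k$, $\ell$ and $m$ be positive integers with $4k\le\ell\le m$ and $\ell$ divisible by $4$. Let $B\in\mathbb R^{m\times\ell}$ have independent $\mathcal N(0,\rho^2)$ entries, let $v\sim\mathcal N(0,I_\ell)$, and let $T$ be a random element. Their joint law is arbitrary, subject to $I(v;T,B)\le\ell$ and $I(B;T)<\infty$. Let $G$ be a standard Gaussian matrix independent of $(T,B,v)$, and let $B'=B+\tau G$. Then*
$$I(v;T,B',Gv)\le I(v;T,B)+\frac{I(B;T)}k+\frac{m\tau^2}{\rho^2}+k(6+\log m).$$

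The division by $k$ is what allows nearly quadratic memory. With $k$ of order $\sqrt M$, storing $M$ bits about $B$ yields only $\tilde O(\sqrt M)$ additional information about $v$.

## 5 CONCLUSION

When arm sets may change arbitrarily, no exploration method attains $\mathrm{poly}(d)\sqrt n$ regret with much less memory than a design matrix requires. This includes methods based on perturbations, ensembles and sketches. With $d^{2-\delta}$ bits, perturbed stochastic gradient descent is already minimax optimal for two arms at polynomial horizons.

We have not determined the tradeoff within a polylogarithmic factor of $d^2$ bits, or its dependence on the number of arms. Our feasibility bound uses an oracle that depends on the history, and we do not know whether it extends to the minimisation of a fixed convex function.

## A PRELIMINARIES ON INFORMATION AND GAUSSIAN MATRICES

**Layout of proof.** This appendix lists the standard facts that we use. Appendix B proves Lemma 1, and Appendix C applies it along the tree to prove Theorem 1. Appendix D deduces Theorems 2 and 3, and Appendix E proves Proposition 1.

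For a random vector or matrix $X$ with $r$ entries and a random element $U$, define
$$\mathcal K(X\mid U)=\mathrm{KL}(P_{X,U}\,\|\,\nu\otimes P_U),$$
where $\nu$ is the standard Gaussian law. This quantity is nonnegative, and it equals $I(X;U)$ when $X$ is standard Gaussian. The chain rule for relative entropy gives
$$\mathcal K(X,X'\mid U)=\mathcal K(X\mid U)+\mathcal K(X'\mid U,X),\tag{5}$$
$$\mathcal K(X\mid U,U')=\mathcal K(X\mid U)+I(X;U'\mid U).\tag{6}$$
In particular, further conditioning can only increase $\mathcal K$. If $X$ is square integrable and $\mathrm{Ent}$ denotes differential entropy, then
$$\mathcal K(X\mid U)=\tfrac12\mathbb E\|X\|_F^2+\tfrac r2\log(2\pi)-\mathrm{Ent}(X\mid U).\tag{7}$$

We also use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the Donsker–Varadhan inequality,
$$\mathbb E_Pf\le\mathrm{KL}(P\,\|\,P')+\log\mathbb E_{P'}e^f\qquad\text{for }f\ge0.$$

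We need two facts about a standard Gaussian matrix $G\in\mathbb R^{m\times k}$ with $k\le m$.

- **Operator norm** (Davidson and Szarek, 2001, Theorem II.13). For $z\ge0$, we have $\mathbb P(\|G\|>\sqrt m+\sqrt k+z)\le e^{-z^2/2}$.
- **Bartlett decomposition** (Muirhead, 1982, Chapter 3). Write $G=O\tilde R$, where $O$ has orthonormal columns and $\tilde R$ is upper triangular with positive diagonal. Then $O$ and the entries of $\tilde R$ are mutually independent. The entries above the diagonal are $\mathcal N(0,1)$, and $\tilde R_{jj}\sim\chi_{m-j+1}$.

## B PROOF OF THE FORGETTING LEMMA

We work in the setting of Lemma 1 and put
$$\Psi=I(v;T,B),\qquad\Delta=\frac{I(B;T)}k+\frac{m\tau^2}{\rho^2}.$$
Given $(T,B)$, let $v_1,\dots,v_k$ be independent draws from the conditional law of $v$. Let $V\in\mathbb R^{\ell\times k}$ have these as its columns, and take $G$ independent of $(T,B,V)$.

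Since $\Psi<\infty$, the conditional law of $v$ has a density, so $V$ has full column rank almost surely. Write $V=FR$, where $F$ has orthonormal columns and $R$ is upper triangular with positive diagonal. Define
$$\Xi=GF,\qquad W=GV=\Xi R .$$
The matrix $\Xi$ is standard Gaussian and independent of $(T,B,V)$. We denote its columns by $\xi_1,\dots,\xi_k$.

**Claim 1.** $\mathcal K(V,\Xi\mid T,B')\le k(\Psi+\Delta)$.

*Proof.* Let $P$ be the law of $(T,B,G,v_1,\dots,v_k)$, and let $P'$ be the product of the laws of these $k+3$ elements. By conditional independence of the $v_j$,
$$\mathrm{KL}(P\,\|\,P')=I(B;T)+k\Psi .$$

Put $\gamma=\rho^2/(\rho^2+\tau^2)$ and $\gamma'=\tau/(\rho^2+\tau^2)$. Given $B'$, the entries of $G$ are independent Gaussians with variance $\gamma$ and mean matrix $\gamma'B'$. Under $P'$, the matrix $V$ is standard Gaussian and independent of $(T,B',G)$. Hence, under $P'$, the law of $(V,\Xi)$ given $(T,B')$ has density $e^\phi$ with respect to $\nu$, where
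$$\phi=-\frac{mk}2\log\gamma-\frac{\|\Xi-\gamma'B'F\|_F^2}{2\gamma}+\frac{\|\Xi\|_F^2}2 .$$
The variable $\phi$ is integrable under $P$. By data processing and the chain rule,
$$\mathrm{KL}(P\,\|\,P')\ge\mathbb E\,\mathrm{KL}\big(P_{V,\Xi\mid T,B'}\,\|\,P'_{V,\Xi\mid T,B'}\big)=\mathcal K(V,\Xi\mid T,B')-\mathbb E\phi,$$
with expectations taken under $P$.

It remains to bound $\mathbb E\phi$. Since $B'F=BF+\tau\Xi$, we have $\Xi-\gamma'B'F=\gamma\Xi-\gamma'BF$. The matrix $\Xi$ is centred and independent of $BF$, so this difference has expected squared norm at least $\gamma^2mk$. Therefore
$$\mathbb E\phi\le\frac{mk}2(-\log\gamma+1-\gamma)\le\frac{mk\tau^2}{\rho^2}.\qquad∎$$

**Claim 2.** For every $j\le k$, we have $\mathbb E\log^+(\sqrt\ell/R_{jj})\le3$.

*Proof.* The entry $R_{jj}$ is the distance from $v_j$ to the span of $v_{<j}$, and
$$\mathcal K(v_j\mid v_{<j})\le\mathcal K(v_j\mid T,B,v_{<j})=\Psi\le\ell .$$
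Under $\nu\otimes P_{v_{<j}}$, the variable $R_{jj}^2$ is chi-squared with $r=\ell-j+1>3\ell/4$ degrees of freedom. Under that law, with $b=\ell/4$, the mean of $(\ell/R_{jj}^2)^b$ is
$$\prod_{i=1}^b\frac{\ell}{r-2i}\le4^b .$$
Applying the Donsker–Varadhan inequality to $f=b\log^+(\ell/R_{jj}^2)$ gives
$$\frac\ell2\,\mathbb E\log^+(\sqrt\ell/R_{jj})\le\ell+\log(1+4^b)\le\ell+\frac\ell4\log5\le\frac{3\ell}2.\qquad∎$$

**Claim 3.** $I(V;W)\le k^2(6+\log m)$.

*Proof.* Take the Bartlett decomposition $\Xi=O\tilde R$, so that $W=O\tilde RR$. Since $O$ is independent of $(V,\tilde R)$,
$$I(V;W)\le I(V;\tilde RR)=\mathrm{Ent}(\tilde RR)-\mathrm{Ent}(\tilde RR\mid V).$$
Here we identify an upper triangular matrix with its $D=k(k+1)/2$ free entries.

Each entry in column $j$ of $\tilde RR$ has second moment at most $\mathbb E\|Gv_j\|^2=m\ell$. Thus $\mathrm{Ent}(\tilde RR)\le\frac D2\log(2\pi e\,m\ell)$.

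Each free entry of $\tilde R$ has a density bounded by $2$. For a $\chi$ density $f$ with mode $x_0$, this holds because $(\log f)''\ge-2$ on $(x_0,\infty)$, which gives $1\ge f(x_0)\int_0^\infty e^{-z^2}dz$. Hence $\mathrm{Ent}(\tilde R)\ge-D\log2$.

For fixed $R$, the linear map $\tilde R\mapsto\tilde RR$ multiplies column $j$ by $R_{jj}$ and adds multiples of earlier columns. Its Jacobian is therefore $\prod_jR_{jj}^{\,j}$. By Claim 2,
$$\mathrm{Ent}(\tilde RR\mid V)=\mathrm{Ent}(\tilde R)+\sum_{j=1}^kj\,\mathbb E\log R_{jj}\ge D\big(\tfrac12\log\ell-3-\log2\big).$$
Subtracting, $I(V;W)\le D\big(\frac12\log(2\pi em)+3+\log2\big)\le k^2(6+\log m)$. ∎

*Proof of Lemma 1.* Write $U=(T,B')$. Each triple $(v_j,U,Gv_j)$ has the same law as $(v,U,Gv)$. By (5) and (6),
$$k\,I(v;U,Gv)=\sum_{j=1}^k\mathcal K(v_j\mid U,Gv_j)\le\mathcal K(V\mid U,W)=\mathcal K(V\mid U)+I(V;W\mid U).$$
Next,
$$I(V;W\mid U)\le I(W;U,V)=I(W;V)+I(W;U\mid V).$$
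Given $V$, the matrices $W$ and $\Xi$ determine each other, so $I(W;U\mid V)=I(\Xi;U\mid V)\le\mathcal K(\Xi\mid U,V)$. Using (5) once more,
$$k\,I(v;U,Gv)\le\mathcal K(V,\Xi\mid U)+I(V;W).$$
Claims 1 and 3 complete the proof. ∎

We also record a second consequence of Claim 1. It will supply the new uncertainty in each child.

**Claim 4.** There is a deterministic index $j\le k$ such that $I(\xi_j;T,B',V,\xi_{<j})\le\Psi+\Delta$.

*Proof.* By (5), these $k$ quantities sum to $\mathcal K(\Xi\mid T,B',V)$, which is at most $\mathcal K(V,\Xi\mid T,B')\le k(\Psi+\Delta)$. ∎

## C PROOF OF THE MISTAKE BOUND

### C.1 Parameters and norms

In Appendices C.1 to C.3, we analyse Algorithm 1 for positive integers $p$ and $N$ that satisfy
$$d\le M\le\frac{d^2}{10^8p^4N^2\log d}.\tag{8}$$
This condition forces $d\ge6\cdot10^7p^4N^2$. It then follows from (1) that
$$\frac d{200p}\le\ell\le\frac d{100p},\qquad d_p\ge0.98\,d,\qquad\frac1{320000\,p^4N}\le\tau^2\ell\le1.\tag{9}$$
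The entries of $B_t$ have variance $s_t^2=s^2+t\tau^2$, which lies in $[s^2,2s^2]$.

Let $\lambda=6+\log d$, which is at most $10\log d$, and let $k=\lfloor\beta/\lambda\rfloor$. Since $\beta\ge d/(800p^2N)$, condition (8) gives $\beta^2\ge4\lambda M\ge\lambda^2$. Thus $k\ge1$ and $k\ge\beta/(2\lambda)$, and so
$$1\le k\le\frac\ell4,\qquad\frac{2M}k\le\beta,\qquad\frac{d\tau^2}{s_t^2}\le\beta,\qquad k\lambda\le\beta.\tag{10}$$

**Claim 5.** With probability at least $0.99$, the vector $\theta_\star$ and all emitted vectors $x$ lie in $B_2^d$.

*Proof.* Each matrix $B_t$ satisfies $\|B_t\|\le\sqrt2s\cdot3\sqrt d=3/\sqrt p$, except with probability $e^{-d/2}$. By Gaussian concentration, $\|\theta\|\le2\sqrt d$, except with the same probability. The tree has at most $pN^p\le e^{2pN}\le e^{d/4}$ edges. All these bounds therefore hold together with probability at least $1-2e^{-d/4}\ge0.99$.

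On that event, every leaf has $\|\Lambda\|\le(1+9/p)^{p/2}<100$, and hence $|(\Lambda\theta)_i|\le200\sqrt d$. As $\alpha\le1$, we get $\|x\|^2\le(100^2+101^2)/200^2<1$. Also, $\|\theta_\star\|^2\le8/9$. ∎

### C.2 Every node remains uncertain

Fix a deterministic $M$-bit predictor, and extend it arbitrarily to inputs outside $B_2^d$. The *internal randomness* of a node consists of all matrices and signs drawn during the call to that node, including its recursive calls. The examples emitted during the call are determined by $\Lambda$, $\vartheta=\Lambda\theta$ and the internal randomness.

**Lemma 2.** *For every node at depth $h$, there exist, on an extension of the probability space, a random element $U$ and a standard Gaussian vector $\zeta\in\mathbb R^{d_h}$ with the following properties.*

*(i) The pair $(U,\zeta)$ is independent of the node's internal randomness.*

*(ii) $U$ determines $\Lambda$ and the predictor's state on entry to the node. It also determines some $c\in\mathbb R^{d_h}$ and $\sigma>0$ for which $\vartheta=c+\sigma\zeta$.*

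*(iii) $I(\zeta;U)\le h\ell/p$.*

*(iv) $\mathbb E\log^+\big((\tau\sqrt\ell)^h/\sigma\big)\le3h$.*

*Proof.* We use induction on $h$. At the root, take $U$ constant, $\zeta=\theta$, $c=0$ and $\sigma=1$.

Suppose the statement holds at a node of depth $h<p$. Let $m=d_{h+1}$, and split $\zeta=(u,v)\in\mathbb R^m\times\mathbb R^\ell$. Let $S^{(0)}$ be the predictor's state on entry and $S^{(t)}$ its state after the $t$-th child. For $0\le t\le N$, define
$$z_t=u+B_tv,\qquad T_t=(U,S^{(t)},z_t),\qquad\Psi_t=I(v;T_t,B_t).$$
The $t$-th child has matrix $[I_m\ B_t]\Lambda$ and parameter
$$[I_m\ B_t]c+\sigma z_t=[I_m\ B_t]c+\sigma z_{t-1}+\sigma\tau G_tv.\tag{11}$$

*Step 1: initial bounds.* By (i), $B_t$ is independent of $(U,\zeta)$. Given $B_t$, the map $(u,v)\mapsto(z_t,v)$ preserves volume, and $\mathbb E\|z_t\|^2=\mathbb E\|u\|^2+s_t^2m\ell$. By (5) and (7),
$$\mathcal K(z_t\mid U,B_t)+\mathcal K(v\mid U,B_t,z_t)=I(\zeta;U)+\tfrac12s_t^2m\ell.\tag{12}$$
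Since $U$ determines $S^{(0)}$, the case $t=0$ gives
$$\Psi_0\le\frac{h\ell}p+\frac\ell{4p}.$$
For every $t$, the right-hand side of (12) is at most $h\ell/p+\ell/(2p)\le\ell$. Thus $I(B_t;z_t\mid U)\le\ell$ by (6). The state takes at most $2^M$ values, so
$$I(B_t;T_t)=I(B_t;U)+I(B_t;z_t\mid U)+I(B_t;S^{(t)}\mid U,z_t)\le0+\ell+M\le2M.\tag{13}$$

*Step 2: information about $v$ grows slowly.* We show by induction on $t$ that
$$\Psi_t\le\frac{h\ell}p+\frac\ell{4p}+3\beta t\le\frac{(h+1)\ell}p\qquad\text{for }0\le t\le N.\tag{14}$$
The second inequality follows from the definition of $\beta$, and Step 1 covers $t=0$.

Let $t\ge1$. The matrix $G_t$ is independent of $(T_{t-1},B_{t-1},v)$, and $\Psi_{t-1}\le\ell$. Lemma 1 therefore applies with $T=T_{t-1}$, $B=B_{t-1}$, $G=G_t$ and $\rho=s_{t-1}$. By (10) and (13), it gives
$$I(v;T_{t-1},B_t,G_tv)\le\Psi_{t-1}+3\beta .$$
By (11), the pair $(T_t,B_t)$ is a function of $(T_{t-1},B_t,G_tv)$ and the internal randomness of the $t$-th child. That randomness is independent of $(v,T_{t-1},B_t,G_t)$. Data processing now yields $\Psi_t\le\Psi_{t-1}+3\beta$, which proves (14).

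*Step 3: passing to a child.* Fix $t\in\{1,\dots,N\}$ and use the construction of Appendix B with the same $T$, $B$ and $G$ as in Step 2. Let $j$ be the index from Claim 4. Realise $V$ by setting $v_j=v$ and drawing the other columns from the conditional law given $(T_{t-1},B_{t-1})$, using fresh auxiliary randomness. Then
$$G_tv=\sum_{i<j}R_{ij}\xi_i+R_{jj}\xi_j .$$
Define
$$U'=(T_{t-1},B_t,V,\xi_{<j}),\qquad\zeta'=\xi_j,\qquad\sigma'=\sigma\tau R_{jj},$$
$$c'=[I_m\ B_t]c+\sigma z_{t-1}+\sigma\tau\sum_{i<j}R_{ij}\xi_i .$$
The vector $\zeta'$ is standard Gaussian. We check the four properties for the $t$-th child.

For (i), the pair $(U',\zeta')$ is a function of $(U,\zeta)$, the matrices $G_0,\dots,G_t$, the internal randomness of earlier children and the auxiliary randomness. These are jointly independent of the internal randomness of the $t$-th child.

For (ii), $U'$ determines $[I_m\ B_t]\Lambda$, $S^{(t-1)}$, $c'$ and $\sigma'$. By (11), the child's parameter is $c'+\sigma'\zeta'$.

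For (iii), Claim 4 together with (10), (13) and (14) gives $I(\zeta';U')\le\Psi_{t-1}+2\beta\le(h+1)\ell/p$.

For (iv), use Claim 2 and the inequality $\log^+(ab)\le\log^+a+\log^+b$. ∎

### C.3 Mistakes at a leaf

**Claim 6.** At every leaf, the predictor makes at least $0.37\,d_p$ mistakes in expectation.

*Proof.* Take $U$, $\zeta$, $c$ and $\sigma$ from Lemma 2, and let $y_1,\dots,y_{d_p}$ be the signs drawn at the leaf. Put
$$U_i=(U,\zeta_{<i},y_{<i}),\qquad K_i=I(\zeta_i;U,\zeta_{<i}).$$
By (5) and property (iii), $\sum_iK_i\le\ell$.

The element $U_i$ determines the predictor's state before the $i$-th example of the leaf. That example's vector is determined by $U_i$ and $\zeta_i-\alpha y_i/\sigma$. The guess is therefore a function of these two quantities.

The signs are independent of each other and of $(U,\zeta)$. By Pinsker's inequality, the law of $(U_i,y_i,\zeta_i)$ is within total variation distance $\sqrt{K_i/2}$ of the product of its three marginals.

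Under the product law, given $U_i$, guessing $y_i$ amounts to testing $\mathcal N(\alpha/\sigma,1)$ against $\mathcal N(-\alpha/\sigma,1)$ with equal priors. Every such test errs with probability at least $\Phi(-\alpha/\sigma)$, where $\Phi$ is the standard normal distribution function. By property (iv) and Markov's inequality,
$$\mathbb P(\sigma<10\alpha)\le\frac{3p}{100p}=0.03 .$$
The error probability under the product law is thus at least $0.97\,\Phi(-0.1)\ge0.446$.

Averaging over $i$, and using Jensen's inequality and (9), the expected fraction of mistakes is at least
$$0.446-\sqrt{\frac{\ell}{2d_p}}\ge0.446-\frac1{14}\ge0.37.\qquad∎$$

### C.4 Proof of Theorem 1

Let $C_0=6000^2\cdot320000\,e^{200}$ and $C=4C_0$, and set
$$N=\Big\lfloor\frac{(\epsilon^2d)^{-1/p}}{C_0p^4}\Big\rfloor .$$

Suppose first that $N=0$, so that $d>\epsilon^{-2}/(C_0p^4)^p$. Take $J=\min\{d,\lfloor\epsilon^{-2}\rfloor\}$, which lies in the required range. Let $x_i=e_i$, let the $y_i$ be independent uniform signs, and let $\theta_\star=\epsilon\sum_{i\le J}y_ie_i$. Every predictor then makes $J/2$ mistakes in expectation.

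Now suppose that $N\ge1$. Then $10^8p^4N^2\le\epsilon^{-4/p}$, so (3) implies (8). By (1), (2) and (9),
$$\epsilon_0^{-2}=6000^2\,d\,\Big(\frac{e^{200}}{\tau^2\ell}\Big)^p\le d\,(C_0p^4N)^p\le\epsilon^{-2}.$$
Since $\lfloor z\rfloor\ge z/2$ for $z\ge1$, the length $J=d_pN^p$ satisfies
$$\frac{\epsilon^{-2}}{A_p}\le\frac{\epsilon^{-2}}{2(2C_0p^4)^p}\le\frac{dN^p}2\le J\le dN^p\le\epsilon^{-2}.$$

Run Algorithm 1 and multiply every emitted vector by $\epsilon/\epsilon_0\le1$. A predictor for the rescaled sequence is also a predictor for the original one. Conditioning on its seed and applying Claim 6 at each leaf shows that it makes at least $0.37J$ mistakes in expectation.

On the event of Claim 5, the rescaled sequence has exact margin $\epsilon$. Off that event, replace it by $J$ copies of $(\epsilon e_1,1)$, with $\theta_\star=e_1$. This lowers the expected number of mistakes by at most $0.01J$, which leaves more than $J/3$. ∎

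## D PROOFS OF THE REGRET AND QUERY LOWER BOUNDS

### D.1 Bandits (proof of Theorem 2)

Put $\epsilon=n^{-1/4}$, so that (4) becomes (3). Draw $(x_i,y_i)_{i\le J}$ and $\theta_\star$ as in Theorem 1. Let $b=\lceil1/(9L\epsilon^2)\rceil$. Then $b\le\epsilon^{-2}$, so $Jb\le n$.

Form an instance from $J$ blocks of $b$ rounds, offering the pair $(x_i,-x_i)$ throughout block $i$. Repeat the last pair in any remaining rounds. In block $i$, the optimal arm is $y_ix_i$, and playing the other costs $\mu(\epsilon)-\mu(-\epsilon)\ge2\epsilon/\kappa$.

Given an $M$-bit learner, we construct an $M$-bit predictor that stores the learner's state between blocks.

- On seeing $x_i$, it simulates block $i$ from the stored state, drawing every reward from $Q_0$. It chooses a round of the block uniformly, and guesses $1$ if the learner played $x_i$ in that round and $-1$ otherwise.
- On seeing $y_i$, it knows that $x_i^\top\theta_\star=\epsilon y_i$. It simulates the block again from the stored state, with fresh rewards from the correct distributions, and stores the final state.

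Jointly with the instance, the second simulations have the law of the learner's real interaction.

Condition on the instance, the learner's seed and the state at the start of block $i$. The actions in the block depend only on its first $b-1$ rewards, and
$$\mathrm{KL}(Q_0\,\|\,Q_{\pm\epsilon})=\psi(\pm\epsilon)-\psi(0)\mp\epsilon\dot\psi(0)\le\frac{L\epsilon^2}2 .$$
By the chain rule and Pinsker's inequality, the laws of the action sequences in the two simulations are within total variation distance $\sqrt{(b-1)L\epsilon^2/4}\le1/6$.

The expected fraction of suboptimal plays in block $i$ is therefore at least the predictor's error probability on example $i$, less $1/6$. By Theorem 1, the learner makes at least $Jb/6$ suboptimal plays in expectation. Averaged over the instance,
$$\mathbb ER(n)\ge\frac{Jb}6\cdot\frac{2\epsilon}\kappa\ge\frac{\epsilon^{-3}}{27\kappa LA_p}=\frac{n^{3/4}}{27\kappa LA_p}.$$
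The supremum over instances is at least this average. ∎

### D.2 Regression (proof of Theorem 3(i))

Use the same blocks, with $\epsilon=n^{-1/4}$ and $b=\lceil1/(18\epsilon^2)\rceil$. In block $i$, present $x_i$ with independent labels $Y_t\in\{-1,1\}$ of mean $\epsilon y_i$. Continue the last block for any remaining rounds.

Comparison with $\theta_\star$ shows that the expected regret is at least $\sum_t\mathbb E(\hat y_t-x_t^\top\theta_\star)^2$. A round of block $i$ in which the sign of $\hat y_t$ differs from $y_i$ contributes at least $\epsilon^2$.

Construct the predictor as in Appendix D.1. It uses fair signs as labels in the first simulation, and guesses the sign of $\hat y_t$ in a uniformly chosen round. Since $\epsilon^2\le1/2$, the relative entropy per label is $-\frac12\log(1-\epsilon^2)\le\epsilon^2$. The total variation distance is again at most $1/6$, so the expected regret is at least
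$$\frac{Jb\epsilon^2}6\ge\frac{\sqrt n}{108A_p}.\qquad∎$$

### D.3 Feasibility (proof of Theorem 3(ii))

Draw a sequence as in Theorem 1, and let $K$ be the ball of radius $\epsilon/4$ about $\theta_\star/2$. Every $w'\in K$ satisfies $y_ix_i^\top w'\ge\epsilon/4$ for all $i$.

The oracle keeps a pointer into the sequence. On a query $w\notin K$, it advances to the next example with $y_ix_i^\top w\le0$ and returns $y_ix_i$. If no such example remains, it returns an arbitrary separating vector, for this query and all later ones.

Consider the predictor that stores the algorithm's state and guesses the sign of $x_i^\top w$, where $w$ is the algorithm's current query. Whenever $y_ix_i^\top w\le0$, it passes $y_ix_i$ to the algorithm as the answer to that query.

This predictor reproduces the interaction with the oracle until the sequence ends. Each mistake consumes a query, and no mistakes occur once $w\in K$. It thus makes at most $q$ mistakes when the algorithm succeeds within $q$ queries, and at most $J$ otherwise. By Theorem 1, $J/3\le q+J/6$, so $q\ge J/6\ge\epsilon^{-2}/(6A_p)$. ∎

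## E THE UPPER BOUND WITH NEARLY LINEAR MEMORY

*Proof of Proposition 1.* Let $a=\sqrt{\kappa L}\,n^{-1/4}$ and $\eta=1/(L\sqrt n)$. The learner stores a vector $\hat\theta_t\in B_2^d$, starting from $\hat\theta_0=0$.

In round $t$, label the arms $x^+$ and $x^-$ so that $\hat\Delta=(x^+-x^-)^\top\hat\theta_{t-1}\ge0$. The learner plays $x^-$ with probability
$$\pi=\frac{a}{2a+\hat\Delta}\le\frac12,$$
and plays $x^+$ otherwise. This is the same as acting greedily after adding symmetric heavy-tailed noise to the difference of the scores.

The learner then projects
$$\hat\theta_{t-1}-\eta\big(\mu(X_t^\top\hat\theta_{t-1})-Y_t\big)X_t$$
onto $B_2^d$, and rounds each coordinate towards zero to a multiple of $1/(nd)$. The result $\hat\theta_t$ lies in $B_2^d$ and fits in the stated number of bits.

*Regret in one round.* Let $e_\pm=(x^\pm)^\top(\hat\theta_{t-1}-\theta_\star)$, and let
$$\mathcal E_t=(1-\pi)e_+^2+\pi e_-^2\ge\pi(e_+^2+e_-^2).$$
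If $x^+$ is optimal, the conditional expected shortfall in $x^\top\theta_\star$ is at most
$$\pi(\hat\Delta+|e_+|+|e_-|)\le2a+\mathcal E_t/a,$$
where we used $\pi\hat\Delta\le a$ and $|e|\le e^2/a+a/4$. If $x^-$ is optimal, the shortfall is at most
$$|e_+|+|e_-|-\hat\Delta\le\frac{\mathcal E_t}a+\frac a{2\pi}-\hat\Delta\le a+\frac{\mathcal E_t}a,$$
where we used $|e|\le\pi e^2/a+a/(4\pi)$. Since $\mu$ is increasing and $L$-Lipschitz on $[-1,1]$,
$$\mathbb ER(n)\le L\Big(2an+\frac1a\sum_{t=1}^n\mathbb E\mathcal E_t\Big).\tag{15}$$

*Estimation error.* The stochastic gradient has conditional second moment at most $4L^2+L\le5L^2$. Its conditional expected inner product with $\hat\theta_{t-1}-\theta_\star$ is at least $\mathcal E_t/\kappa$. Projection does not increase the distance to $\theta_\star$. Rounding moves the iterate by at most $1/n$, and so changes its squared distance to $\theta_\star$ by at most $4/n$. Hence
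$$\mathbb E\|\hat\theta_t-\theta_\star\|^2\le\mathbb E\|\hat\theta_{t-1}-\theta_\star\|^2-\frac{2\eta}\kappa\mathbb E\mathcal E_t+5L^2\eta^2+\frac4n .$$
Summing over $t$ gives $\sum_t\mathbb E\mathcal E_t\le5\kappa L\sqrt n$. Substituting this into (15) yields $\mathbb ER(n)\le7L\sqrt{\kappa L}\,n^{3/4}$. ∎
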